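\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep\emph{#1.}]}%
 {\hfill$\Box$\end{trivlist}}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ssN}{^{(N)}}
\newcommand{\bw}{\overline{w}}

\title{A short proof of the doubly uniform complete law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hattori proved a uniform complete law of large numbers, with an explicit
moment bound, for independent non-negative random functions of two times
which are monotone in each time and vanish on the diagonal.
His assumptions are a moment bound of order $q>2$ and H\"older continuity
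of the expectations.
We give a short, self-contained proof.
It rounds both times to an equally spaced grid and applies
Khintchine's inequality, after symmetrization, at the exponent $2q$.
No construction along the level curves of the expectation is needed.
The same argument improves the rate, and removes the condition linking $q$
to the H\"older exponent.
\end{abstract}

\noindent MSC Primary 60F15; Secondary 60G55

\section{Introduction.}

Fix $T>0$, and write $t=(t_1,t_2)$ for the points of the triangle
$\Delta=\{t\in\mathbb{R}^2\mid 0\le t_1\le t_2\le T\}$.
The class $\calD$ consists of the functions $z:\Delta\to[0,\infty)$
that vanish on the diagonal $t_1=t_2$, are non-increasing in $t_1$,
and are non-decreasing in $t_2$.
A $\calD$ valued random variable is a map $Z$ from a complete probability
space to $\calD$ such that every $Z(t)$ is measurable.
For real random variables we write $\|\xi\|_q=\E[\,|\xi|^q\,]^{1/q}$.

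Our aim is a short proof of the main theorem of Hattori
\cite[Theorem~1]{H}, which we obtain in the following stronger form.

\begin{thm}\label{t:main}
Let $r>0$ and $q>2$. For each $N\in\mathbb{N}$, suppose that
$Z\ssN_1,\ldots,Z\ssN_N$ are independent $\calD$ valued random variables,
and that constants $M\ssN>0$ and $w\ssN_i\ge0$ satisfy,
for all $i$ and all $s,t\in\Delta$,
\begin{equation}\label{e:hyp}
\begin{array}{rl}
\mathrm{(i)}& \|Z\ssN_i(0,T)\|_q\le M\ssN,\\[4pt]
\mathrm{(ii)}& |\E[Z\ssN_i(t)-Z\ssN_i(s)]|
 \le M\ssN w\ssN_i\,(|t_1-s_1|^r+|t_2-s_2|^r).
\end{array}
\end{equation}
Put $C_q=\sqrt{8q}$ and
\[
\bw\ssN=\frac1N\sum_{i=1}^N w\ssN_i,\quad
Y\ssN=\frac1N\sum_{i=1}^N Z\ssN_i,\quad
S\ssN=\sup_{t\in\Delta}|Y\ssN(t)-\E[Y\ssN(t)]|.
\]
Then $S\ssN$ is measurable, and for every $N\ge1$,
\begin{equation}\label{e:main}
\E[(S\ssN)^q]\le
\frac{2^{q-1}(M\ssN)^q}{N^{q^2r/(2qr+2)}}
\Bigl(C_q^q\bigl(T(\bw\ssN)^{1/r}+1\bigr)+2^q\Bigr).
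\end{equation}
If, moreover, the sequences $M\ssN$ and $\bw\ssN$ are bounded, then
\begin{equation}\label{e:complete}
\sum_{N=1}^\infty \Pb[S\ssN>\delta]<\infty\ \mbox{ for all }\delta>0,
\quad\mbox{and}\quad \lim_{N\to\infty}S\ssN=0,\ \mbox{a.s.}
\end{equation}
\DDD
\end{thm}

The summability in \eqref{e:complete} is complete convergence in the sense
of Hsu and Robbins \cite{HR}. The joint law of variables with different $N$
plays no role.

Under the same hypotheses \eqref{e:hyp}, the bound in \cite{H} is
\begin{equation}\label{e:H}
\E[(S\ssN)^q]\le
\frac{2^{q-1}(M\ssN)^q}{N^{q^2r/(2qr+2r+2)}}
\Bigl(C_q^q\bigl(2T(\bw\ssN)^{1/r}+1\bigr)+2^{2q}\Bigr)
\end{equation}
whenever $N^{qr/(2qr+2r+2)}\ge2$, for some $C_q$ depending only on $q$.
Almost sure convergence is proved there for bounded $M\ssN$ and $\bw\ssN$,
under the further condition $(q^2-2q-2)r>2$.
Term by term, \eqref{e:main} implies \eqref{e:H}.
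This is also true for the explicit constant offered in \cite{H},
which exceeds $4q>\sqrt{8q}$.
Thus Theorem~\ref{t:main} contains the whole of \cite[Theorem~1]{H}.
(We refer throughout to the preprint of December 2016,
and have not compared it with the text of the journal version.)

The increments of a non-decreasing function belong to $\calD$.
Hence, as in \cite[Corollary~2]{H}, the triangle inequality gives the
following special case.

\begin{cor}\label{c:main}
Let $r>0$, $q>2$, $M\ssN>0$ and $w\ssN_i\ge0$. For each $N$, let
$\nu\ssN_1,\ldots,\nu\ssN_N$ be independent non-decreasing processes on
$[0,T]$ such that, for all $i$ and $0\le u\le v\le T$,
\[
\|\nu\ssN_i(T)-\nu\ssN_i(0)\|_q\le M\ssN,\qquad
\E[\nu\ssN_i(v)-\nu\ssN_i(u)]\le M\ssN w\ssN_i(v-u)^r.
\]
Then $Z\ssN_i(t)=\nu\ssN_i(t_2)-\nu\ssN_i(t_1)$ satisfies \eqref{e:hyp}.
Consequently \eqref{e:main} holds, and so does \eqref{e:complete}
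when $M\ssN$ and $\bw\ssN$ are bounded.
\DDD
\end{cor}

Both proofs replace the supremum by a maximum over $K$ points.
In \cite{H} the $q$-th moment of this maximum is bounded by a sum of
$q$-th moments, at the cost of a factor $K$.
For accuracy $\delta$, a square grid has order $\delta^{-2/r}$ points,
and for $r<1$ this is too many to give \eqref{e:H} in that way.
The technical core of \cite{H}, its Lemma~4, constructs staircases along the
level curves of the expectation, with only order $\delta^{-1-1/r}$ points.
We keep the square grid.
Once the summands have been given random signs and conditioned on,
their sum has moments of all orders, although the summands themselves need
have only $q$ moments.
Summing moments of order $2q$ at that stage costs $\sqrt K$,
which is of order $\delta^{-1/r}$. This is already less than the cost in
\cite{H}.

The two tools are classical.
Proposition~\ref{p:grid} is the sandwich argument of the
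Glivenko--Cantelli theorem (see \cite{DH}), which \cite[Proposition~3]{H}
also uses, with a different set of points.
Proposition~\ref{p:max} is an inequality of Nemirovski's type, and its proof
by symmetrization and Khintchine's inequality is standard;
see \cite[\S3]{DGVW}, \cite[Chapter~14]{BG} and \cite{LT}.
An inequality of this type also replaces a union bound over a grid in
\cite[Appendix~C.5]{Net}, for distribution functions of one variable.
Our contribution is the observation that these two tools suffice for
Hattori's theorem. Both are proved in full in \S\ref{s:proof}.

\section{Doubly uniform bounds from an equally spaced grid.}
\label{s:proof}

We begin with the deterministic step. For $n\in\mathbb{N}$ put
\[
G_n=\{(jT/n,\,kT/n)\mid j,k\in\mathbb{Z},\ 0\le j<k\le n\}.
\]
This set has $n(n+1)/2\le n^2$ points.

\begin{prp}\label{p:grid}
Let $y,m\in\calD$, $r>0$ and $C\ge0$, and suppose that
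$|m(t)-m(s)|\le C(|t_1-s_1|^r+|t_2-s_2|^r)$ for $s,t\in\Delta$.
Then for every $n\in\mathbb{N}$,
\[
\sup_{t\in\Delta}|y(t)-m(t)|\le\max_{t\in G_n}|y(t)-m(t)|+2C(T/n)^r.
\]
\DDD
\end{prp}

\begin{prf}
Let $\underline{u}$ and $\overline{u}$ denote $u\in[0,T]$ rounded down and up
to a multiple of $T/n$. Given $t\in\Delta$, put
\[
t^+=(\underline{t_1},\,\overline{t_2}),\qquad
t^-=(\overline{t_1},\,\max\{\overline{t_1},\underline{t_2}\}).
\]
Then $y(t^-)\le y(t)\le y(t^+)$. This follows from monotonicity, except for
the first inequality when $\overline{t_1}>\underline{t_2}$, and in that case
$y(t^-)=0$.
Each coordinate of $t^\pm$ is within $T/n$ of the corresponding coordinate
of $t$, so $|m(t^\pm)-m(t)|\le2C(T/n)^r$. Therefore
\[
(y-m)(t^-)-2C(T/n)^r\le (y-m)(t)\le (y-m)(t^+)+2C(T/n)^r.
\]
Each of $t^\pm$ lies either in $G_n$ or on the diagonal, where $y-m=0$.
\end{prf}

Next we bound a maximum over finitely many points.
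For $x\in\mathbb{R}^K$ write $|x|_\infty=\max_k|x_k|$.

\begin{prp}\label{p:max}
Let $2\le q\le p<\infty$, and let $X_1,\ldots,X_N$ be independent
$\mathbb{R}^K$ valued random variables with $\E[\,|X_i|_\infty^q]\le M^q$.
Then
\[
\E\Bigl[\,\Bigl|\frac1N\sum_{i=1}^N(X_i-\E[X_i])\Bigr|_\infty^q\Bigr]
\le K^{q/p}\Bigl(\frac{4p}{N}\Bigr)^{q/2}M^q.
\]
\DDD
\end{prp}

Let $\varepsilon_1,\ldots,\varepsilon_N$ be independent signs, each equal to
$\pm1$ with probability $1/2$. We recall Khintchine's inequality with its
usual proof.

\begin{lem}\label{l:K}
For $p\ge2$ and real numbers $a_i$,
$\ \|\sum_i\varepsilon_ia_i\|_p\le(p\sum_ia_i^2)^{1/2}$.
\DDD
\end{lem}

\begin{prf}
By homogeneity we may assume $\sum_ia_i^2=p$.
Put $R=\sum_i\varepsilon_ia_i$. Since $u^pe^{-u}\le(p/e)^p$ for $u\ge0$,
and $\cosh a\le e^{a^2/2}$,
\[
\E[\,|R|^p]\le(p/e)^p\,\E[e^R+e^{-R}]
=2(p/e)^p\prod_i\cosh a_i\le 2e^{-p/2}p^p\le p^p.
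\]
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:max}]
On a larger probability space, take a copy $(X_i')$ of $(X_i)$ and the signs
$(\varepsilon_i)$, with the three families independent.
Use Jensen's inequality conditionally on $(X_i)$, then the symmetry of the
independent vectors $X_i-X_i'$, then the triangle inequality:
\begin{align*}
\E\Bigl[\,\Bigl|\sum_i(X_i-\E[X_i])\Bigr|_\infty^q\Bigr]
&\le\E\Bigl[\,\Bigl|\sum_i(X_i-X_i')\Bigr|_\infty^q\Bigr]\\
&=\E\Bigl[\,\Bigl|\sum_i\varepsilon_i(X_i-X_i')\Bigr|_\infty^q\Bigr]
\le2^q\,\E\Bigl[\,\Bigl|\sum_i\varepsilon_iX_i\Bigr|_\infty^q\Bigr].
\end{align*}
Let $\E_\varepsilon$ denote the average over the signs alone.
Since $q\le p$, Jensen's inequality and Lemma~\ref{l:K} give
\[
\E_\varepsilon\Bigl[\,\Bigl|\sum_i\varepsilon_iX_i\Bigr|_\infty^q\Bigr]
\le\Bigl(\sum_{k=1}^K
 \E_\varepsilon\Bigl[\,\Bigl|\sum_i\varepsilon_iX_{i,k}\Bigr|^p\Bigr]
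 \Bigr)^{q/p}
\le K^{q/p}\Bigl(p\sum_i|X_i|_\infty^2\Bigr)^{q/2}.
\]
Finally, $\E[(\sum_i|X_i|_\infty^2)^{q/2}]\le(NM^2)^{q/2}$ by the triangle
inequality in $L^{q/2}$.
Combine the three estimates and divide by $N^q$.
\end{prf}

It remains to choose the mesh.

\begin{prf}[Proof of Theorem~\ref{t:main}]
We drop the superscript $(N)$, and put
$S_n=\max_{t\in G_n}|Y(t)-\E[Y(t)]|$.
By (\ref{e:hyp})(ii), Proposition~\ref{p:grid} applies to $y=Y$ and
$m=\E[Y]$ with $C=M\bw$. Thus
\begin{equation}\label{e:grid}
S_n\le S\le S_n+2M\bw\,(T/n)^r.
\end{equation}
In particular, $S=\lim_{n\to\infty}S_n$ is measurable.
The vectors $X_i=(Z_i(t))_{t\in G_n}$ have at most $n^2$ coordinates,
and $|X_i|_\infty\le Z_i(0,T)$ by monotonicity.
So (\ref{e:hyp})(i) and Proposition~\ref{p:max} with $p=2q$ give
\begin{equation}\label{e:max}
\E[S_n^q]\le n\,C_q^qM^qN^{-q/2}.
\end{equation}

Let $\beta=qr/(2qr+2)$, so that $\beta/r-q/2=-q\beta$, and take
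$n=\lfloor T(\bw N^\beta)^{1/r}\rfloor+1$. Then
\[
\bw\,(T/n)^r\le N^{-\beta},\qquad n\le(T\bw^{1/r}+1)N^{\beta/r}.
\]
With $(a+b)^q\le2^{q-1}(a^q+b^q)$, the bounds \eqref{e:grid} and
\eqref{e:max} yield
\[
\E[S^q]\le2^{q-1}M^qN^{-q\beta}\bigl(C_q^q(T\bw^{1/r}+1)+2^q\bigr),
\]
which is \eqref{e:main}.

Now let $M$ and $\bw$ be bounded in $N$. Given $\delta>0$, fix instead one $n$
such that $2M\bw\,(T/n)^r\le\delta/2$ for all $N$.
By \eqref{e:grid}, Markov's inequality and \eqref{e:max},
$\Pb[S>\delta]\le\Pb[S_n>\delta/2]=O(N^{-q/2})$.
This is summable because $q>2$, and the Borel--Cantelli lemma completes the
proof of \eqref{e:complete}.
\end{prf}

A larger $p$ gives more. In \cite[Theorem~7]{H}, fluctuations of order
$N^{-\gamma}$ for every $\gamma<1/2$ are derived from moment bounds of all
orders. For the $L^q$ norm, the single exponent $q$ is enough.

\begin{thm}\label{t:log}
In the setting of Theorem~\ref{t:main}, assume \eqref{e:hyp}.
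Then for every $N\ge1$,
\[
\|S\ssN\|_q\le\frac{2M\ssN}{\sqrt N}
\Bigl(1+e\sqrt{q+2\log\bigl(1+T(\bw\ssN\sqrt N)^{1/r}\bigr)}\,\Bigr).
\]
\DDD
\end{thm}

\begin{prf}
Take $n=\lfloor T(\bw\sqrt N)^{1/r}\rfloor+1$ and $p=q+2\log n$.
The last term of \eqref{e:grid} is at most $2M/\sqrt N$.
Since $n^{2/p}\le e$, Proposition~\ref{p:max} gives
$\|S_n\|_q\le2eM\sqrt{p/N}$. Add the two bounds.
\end{prf}

We do not claim that the logarithm is necessary.

\section{Example of thinned Poisson processes.}

Call a counting process on $[0,T]$ a \emph{$\lambda$-thinning} if it has the
law of a process obtained by deleting points, by any measurable and possibly
randomized rule, from a Poisson process $\Pi$ of rate $\lambda>0$.
Its increments need not be independent.

The example of \cite[\S3]{H} is a process whose intensity at time $u$ is
$w(\tau,u)\le\lambda$, where $\tau$ is the last arrival time before $u$
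(and $\tau=0$ before the first arrival).
It is a $\lambda$-thinning by the standard construction \cite{O}:
keep a point $u$ of $\Pi$ with probability $w(\tau,u)/\lambda$, where $\tau$
is the last point kept. So the following contains \cite[Theorem~8]{H}.

\begin{thm}
Fix $\lambda>0$. For each $N$, let $\nu\ssN_1,\ldots,\nu\ssN_N$ be independent
$\lambda$-thinnings, and put $Z\ssN_i(t)=\nu\ssN_i(t_2)-\nu\ssN_i(t_1)$.
Then \eqref{e:complete} holds, and
$\|S\ssN\|_q=O\bigl(\sqrt{(\log N)/N}\,\bigr)$ as $N\to\infty$,
for each $q>2$.
\DDD
\end{thm}

\begin{prf}
Deleting points can only decrease increments. The hypotheses of
Corollary~\ref{c:main} therefore hold with $r=1$,
$M\ssN=\|\Pi(T)\|_q$ and $w\ssN_i=\lambda/\|\Pi(T)\|_q$.
Apply that corollary and Theorem~\ref{t:log}.
\end{prf}

\end{document}
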